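# A short proof of the contraction and vertex theorems for consecutive ones circulant clutters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extending work of Cornuéjols and Novick, Aguilera determined which contractions of a consecutive ones circulant clutter are again clutters of this kind, in terms of disjoint directed cycles and of arithmetic inequalities. With a theorem of Argiroffo and Bianchi, he deduced a description of the vertices of the fractional covering and packing polyhedra. We give a short, self-contained proof of these results. It rests on two observations: a strictly increasing map of the integers that commutes with a nonzero translation is a translation, and a bound on the number of points of a set in every interval of a given length is a bound on the gaps of that set.

*Keywords:* Circulant clutter; Contraction; Set covering; Set packing

## 1. Introduction

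A *clutter* $\mathscr C$ is a family of subsets of a finite set, called edges, none of which contains another. If $M$ is its edge–element incidence matrix, its fractional covering and packing polyhedra are

$$P_{\rm c}(\mathscr C)=\{x\ge \mathbf 0: Mx\ge \mathbf 1\},\qquad P_{\rm p}(\mathscr C)=\{x\ge \mathbf 0: Mx\le \mathbf 1\}.$$

For a set $N$ of elements with complement $\overline N$, call the sets $C\cap\overline N$, where $C$ is an edge, the *traces*. The *contraction* $\mathscr C/N$ is the clutter on $\overline N$ whose edges are the inclusionwise minimal traces. We write $\sim$ for isomorphism of clutters.

For $1\le k<n$, the *consecutive ones circulant clutter* $\mathscr C_n^k$, or circulant for short, has element set $\mathbb Z_n$ and edges $\{i+1,\dots,i+k\}$, $i\in\mathbb Z_n$. Its matrix is $M_n^k$.

To classify the ideal and minimally nonideal circulants, Cornuéjols and Novick [6] used the digraph $G_n^k$ on $\mathbb Z_n$ with arcs $(i,i+k)$ and $(i,i+k+1)$. We say that these arcs have *step* $k$ and $k+1$, and we allow loops when $k=n-1$. They proved that contracting the vertex set of one directed cycle gives a circulant or a trivial clutter.

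Aguilera [1] turned this into a characterization. Call a family of vertex-disjoint simple directed cycles of $G_n^k$ whose vertex sets have union $N$ a *cycle partition* of $N$. The *winding number* of a cycle, or of a family of cycles, is the sum of the steps of its arcs divided by $n$.

**Theorem 1.1** ([1, Theorems 2.10 and 3.10]). *Let $1\le k<n$, $1\le k'<n'\le n$ and $k'\le k$. Put $m=n-n'$ and $n_1=k-k'$.*

(a) *A set $N\subset \mathbb Z_n$ of size $m$ satisfies $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$ if and only if it has a cycle partition of winding number $n_1$. If $m>0$, this partition is unique and consists of $d=\gcd(m,n_1)$ cycles, each with $m/d$ arcs.*

(b) *Such a set exists if and only if*

$$\frac{k'}{k}\le\frac{n'}{n}\le\frac{k'+1}{k+1}.\tag{1.1}$$

These contractions govern the vertices of the polyhedra. The next result is due to Argiroffo and Bianchi [2] for fractional vertices. It is stated for all vertices, without proof, in [1, Theorem 4.1].

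**Theorem 1.2.** *Let $1\le k<n$. The vertices of $P_{\rm c}(\mathscr C_n^k)$ are exactly the vectors $\frac1{k'}\chi^{\overline N}$ such that $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$, with $1\le k'<n'$ and $\gcd(n',k')=1$.*

Aguilera combined the two theorems into an arithmetic description of the vertices [1, Theorem 4.3], and carried it over to $P_{\rm p}(\mathscr C_n^k)$ by a transformation of Shepherd [8]. We prove all of these statements from the definitions.

In [1], the passage from cycles to contractions is made by analysing one cycle, comparing the parameters of different cycles, and counting the points of one cycle that lie under an arc of another. Bianchi, Nasini, Tolomei and Torres [4] later treated the larger class of circular matrices with a different digraph. Their proof uses a structure theorem for circuits from [3], and their comparison with $G_n^k$ uses [1]. Here the whole family of cycles is handled at once: its successor map, lifted to $\mathbb Z$, is increasing, and is therefore a shift. This argument, together with reading one interval condition both on $\overline N$ and on $N$, replaces Lemmas 3.2 and 3.4–3.7 of [1] and the case analysis in its Theorem 3.1.

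Several ingredients are borrowed.

- The reduction to the sets $T_j$ in Section 2 comes from [6] and [1, Lemma 2.4].
- The interval condition appears as a necessary condition in [1, Corollary 2.9]. That corollary and the proof of (1.1) by averaging and rounding go back to Trotter [9].
- Taking complements in the interval condition, and counting orbits in $\mathbb Z_m$, are as in [1, Theorem 3.1 and Lemma 3.3].
- Corollary 2.4 is in substance the equality case for antichains of arcs in Katona's circle method [7, Lemma 1.5]. See also [1, Theorem 2.5] and [4, Section 2].
- Lifting a cyclic map to an increasing map of the line is the classical device behind Poincaré's rotation number.

We have not compared our proof of Theorem 1.2 with the one in [2], and claim no priority for its idea.

Section 2 characterizes circulant contractions by intervals and proves Theorem 1.1(b). Section 3 proves Theorem 1.1(a). Section 4 proves Theorem 1.2, its packing counterpart, and the arithmetic forms of both.

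Throughout, $1\le k<n$, $N\subset\mathbb Z_n$, $m=|N|$ and $n'=n-m$, and $\chi^A$ is the incidence vector of $A$. We identify a subset of $\mathbb Z_n$ with its preimage in $\mathbb Z$. If it has $p\ge1$ residues, an *enumeration* of it is an increasing sequence $(a_j)_{j\in\mathbb Z}$ listing this preimage, so that $a_{j+p}=a_j+n$. An *$\ell$-window* is a set $(i,i+\ell]$ of $\ell$ consecutive integers.

## 2. Circulant contractions of $\mathscr C_n^k$

We begin with the two observations on which the proof rests.

**Lemma 2.1.** *If $f:\mathbb Z\to\mathbb Z$ is strictly increasing and, for some $p\ge1$, $f(j+p)=f(j)+p$ for all $j$, then $f(j)-j$ is constant.*

**Proof.** The function $f(j)-j$ is nondecreasing and periodic. $\square$

**Lemma 2.2.** *Let $(a_j)$ enumerate $A$, and let $\ell\ge1$ and $t\ge0$ be integers.*

(i) *Every $\ell$-window has at least $t$ points of $A$ if and only if $a_{j+t}-a_j\le\ell$ for all $j$.*

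(ii) *Every $\ell$-window has at most $t$ points of $A$ if and only if $a_{j+t}-a_j\ge\ell$ for all $j$.*

**Proof.** We have

$$(a_j,a_j+\ell]\cap A\subset(i,i+\ell]\qquad\text{whenever } a_j\le i<a_{j+1}.\tag{2.1}$$

Thus in (i) only the windows $(a_j,a_j+\ell]$ matter, and such a window has at least $t$ points exactly when $a_{j+t}\le a_j+\ell$. For (ii), some window has $t+1$ points exactly when $a_{j+t}-a_j<\ell$ for some $j$. $\square$

For the rest of this section suppose $n'\ge2$, and let $(s_j)$ enumerate $\overline N$. Let $f(j)$ be the largest index with $s_{f(j)}\le s_j+k$. The trace of the window $(s_j,s_j+k]$ is then

$$T_j=\{s_{j+1},\dots,s_{f(j)}\}\pmod n.$$

The map $f$ is nondecreasing, $f(j+n')=f(j)+n'$, and $T_{j+n'}=T_j$. Since $k<n$, we have $|T_j|=f(j)-j<n'$. By (2.1) every trace contains some $T_j$, so

$$\text{the edges of }\mathscr C_n^k/N\text{ are the minimal sets among }T_0,\dots,T_{n'-1}.\tag{2.2}$$

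**Theorem 2.3.** *For $1\le k'<n'$, the following are equivalent:*

(i) $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$.

(ii) *$|T_j|=k'$ for all $j$.*

(iii) *Every $k$-window has at least $k'$ points of $\overline N$, and every $(k+1)$-window has at most $k'+1$.*

*When they hold, the edges of $\mathscr C_n^k/N$ are the sets $\{s_{j+1},\dots,s_{j+k'}\}$.*

**Proof.** Under (i) there are $n'$ edges of size $k'$, and by (2.2) they exhaust the $T_j$. This gives (ii). Under (ii), the relabelling $s_j\mapsto j$ turns the $T_j$ into the edges of $\mathscr C_{n'}^{k'}$, so (2.2) gives (i) and the last assertion. Finally, (ii) says that

$$s_{j+k'}-s_j\le k\quad\text{and}\quad s_{j+k'+1}-s_j\ge k+1\qquad\text{for all }j,\tag{2.3}$$

which is (iii) by Lemma 2.2. $\square$

**Corollary 2.4.** *If $n'\ge 2$, then $\mathscr C_n^k/N$ has at most $n'$ edges, with equality if and only if it is isomorphic to $\mathscr C_{n'}^{k'}$ for some $1\le k'<n'$.*

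**Proof.** The bound follows from (2.2), and $\mathscr C_{n'}^{k'}$ has $n'$ edges. If equality holds, $T_0,\dots,T_{n'-1}$ are pairwise incomparable, and in particular nonempty. Since $f(j+1)=f(j)$ would give $T_{j+1}\subset T_j$, the map $f$ is strictly increasing. By Lemma 2.1, $|T_j|=f(j)-j$ is constant, and Theorem 2.3 applies. $\square$

**Theorem 2.5.** *Let $1\le k'<n'\le n$. There is a set $N$ with $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$ if and only if (1.1) holds.*

**Proof.** Over a period, an $\ell$-window has $\ell n'/n$ points of $\overline N$ on average. Hence Theorem 2.3(iii) gives $k'\le kn'/n$ and $(k+1)n'/n\le k'+1$, which is (1.1).

Conversely, (1.1) says that $k'n/n'\le k$ and $(k'+1)n/n'\ge k+1$. The sequence $s_j=\lfloor jn/n'\rfloor$ therefore satisfies (2.3). It is strictly increasing and $s_{j+n'}=s_j+n$, so it enumerates a set $\overline N$ with $n'$ residues. $\square$

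## 3. Disjoint cycles in $G_n^k$

We now look at $N$ instead of $\overline N$. When $N\neq\emptyset$, let $(i_j)$ enumerate it, so that $i_{j+m}=i_j+n$.

**Lemma 3.1.** *Let $N\ne\emptyset$ and let $r\ge0$ be an integer. Then $N$ has a cycle partition of winding number $r$ if and only if*

$$k\le i_{j+r}-i_j\le k+1\qquad\text{for all }j.\tag{3.1}$$

*The arcs of such a partition are necessarily the pairs $(i_j,i_{j+r})$, taken modulo $n$.*

**Proof.** For every integer $c\ge0$,

$$\sum_{j=0}^{m-1}(i_{j+c}-i_j)=\sum_{t=0}^{c-1}(i_{t+m}-i_t)=cn.\tag{3.2}$$

If (3.1) holds, the pairs $(i_j,i_{j+r})$ are arcs of $G_n^k$. They form a cycle partition because $j\mapsto j+r$ permutes $\mathbb Z_m$, and its winding number is $r$ by (3.2).

Conversely, take a cycle partition of winding number $r$. For an integer $i\in N$, let $\sigma(i)\in N$ be $i$ plus the step of the arc of the partition that leaves $i\bmod n$. Then $\sigma(i+n)=\sigma(i)+n$. The map $\sigma$ is injective, since only one arc of the partition enters each vertex. Moreover, for $i<i'$,

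$$\sigma(i)\le i+k+1\le i'+k\le\sigma(i').$$

So $\sigma$ is strictly increasing. Lemma 2.1, applied to the indices with $p=m$, gives a constant $c$ with $\sigma(i_j)=i_{j+c}$ for all $j$. Here $c>0$ because $\sigma(i)>i$, and $c=r$ by (3.2). This proves (3.1) and the last assertion. $\square$

**Theorem 3.2.** *Let $0\le n_1<k$ and $k'=k-n_1$. The following are equivalent:*

(i) *$k'<n'$ and $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$.*

(ii) *$N$ has a cycle partition of winding number $n_1$.*

*If they hold and $N\ne\emptyset$, then $N$ has only one cycle partition. It consists of $d=\gcd(m,n_1)$ cycles, each with $m/d$ arcs and winding number $n_1/d$. Their vertex sets are $\{i_j: j\equiv c \pmod d\}$ for $0\le c<d$, so the cycles interlace.*

**Proof.** If $N=\emptyset$, both conditions say that $n_1=0$. Let $N\ne\emptyset$. A cycle partition has $m$ arcs, so its winding number $r$ satisfies

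$$km\le rn\le(k+1)m.\tag{3.3}$$

Thus (ii) implies $1\le k'\le kn'/n$, and hence $k'<n'$. We may therefore assume $1\le k'<n'$.

Counting points of $N$ instead of $\overline N$, condition (iii) of Theorem 2.3 reads: every $k$-window has at most $n_1$ points of $N$, and every $(k+1)$-window has at least $n_1$. By Lemma 2.2 this is (3.1) with $r=n_1$, and by Lemma 3.1 that is (ii).

Since $m<n$, at most one integer $r$ satisfies (3.3), so Lemma 3.1 gives uniqueness. The cycles correspond to the orbits of $j\mapsto j+n_1$ on $\mathbb Z_m$, which are the $d$ residue classes modulo $d$. One turn around a cycle takes $m/d$ arcs and raises the index by $(n_1/d)m$, so its steps add up to $(n_1/d)n$. $\square$

Theorems 2.5 and 3.2 together prove Theorem 1.1.

**Remark 3.3.** In [1, Theorem 3.10] the cycle condition mentions $n_1$ only through $\gcd(m,n_1)$. It must be understood that $n_1$ is the winding number, as in the discussion preceding that theorem and in its restatement in [5, Theorem 1]. For instance, $N=\{0,3,6\}$ is a single cycle of $G_9^3$ and $\gcd(3,1)=\gcd(3,2)=1$, but $\mathscr C_9^3/N\sim\mathscr C_6^2$, so only $n_1=1$ is correct.

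## 4. Vertices of the covering and packing polyhedra

We need one well-known fact.

**Lemma 4.1.** *For $1\le q<p$, the matrix $M_p^q$ is nonsingular if and only if $\gcd(p,q)=1$.*

**Proof.** If $M_p^qy=\mathbf 0$, subtracting consecutive equations gives $y_{j+q}=y_j$ for all $j\in\mathbb Z_p$. When $\gcd(p,q)=1$, this makes $y$ constant, and hence zero. When $\gcd(p,q)=g>1$, any nonzero vector of period $g$ whose sum over a period is zero lies in the kernel. $\square$

Given $x\in\mathbb R^n$, let $N$ be the set of its zero coordinates. The *weight* of a trace $T$ is $\sum_{i\in T}x_i$, and $T$ is *tight* if its weight is $1$. A point $x$ of $P_{\rm c}(\mathscr C_n^k)$ or $P_{\rm p}(\mathscr C_n^k)$ is a vertex exactly when the constraints it meets with equality have rank $n$. Equivalently, the incidence vectors of its tight traces span $\mathbb R^{\overline N}$.

**Proof of Theorem 1.2.** Let $x$ be a vertex of $P_{\rm c}(\mathscr C_n^k)$. Then $n'\ge2$, since $\overline N$ meets every edge and no single element does. A tight trace is minimal, because $x$ is positive on $\overline N$ and every trace has weight at least $1$. There are at least $n'$ tight traces. By Corollary 2.4, $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$ for some $1\le k'<n'$, and the tight traces are exactly its edges. Since they span, $M_{n'}^{k'}$ is nonsingular and $\gcd(n',k')=1$. The restriction of $x$ to $\overline N$ is the unique solution of $M_{n'}^{k'}y=\mathbf 1$, namely $\frac1{k'}\mathbf 1$.

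Conversely, let $x=\frac1{k'}\chi^{\overline N}$ be as in the statement. Every minimal trace is tight, so $x$ is feasible. These traces span by Lemma 4.1, so $x$ is a vertex. $\square$

**Theorem 4.2.** *Let $n'\le n$ and $m=n-n'$. Then $P_{\rm c}(\mathscr C_n^k)$ has a vertex with exactly $n'$ nonzero coordinates if and only if $n'\ge2$,*

$$\left\lceil\frac{kn'-m}{n}\right\rceil=\left\lfloor\frac{kn'}{n}\right\rfloor,$$

*and this common value $k'$ is coprime to $n'$. The nonzero coordinates of every such vertex equal $1/k'$.*

**Proof.** The inequalities (1.1) say that $(kn'-m)/n\le k'\le kn'/n$. This interval has length $m/n<1$, so it contains an integer exactly when the displayed equality holds, and that integer is the common value. It satisfies $0\le k'<n'$, and $k'=0$ is excluded by coprimality since $n'\ge2$. Now apply Theorems 1.2 and 2.5. $\square$

The packing polyhedron is handled in the same way, with maximal traces in place of minimal ones. Its vertices with at most one nonzero coordinate are plainly $\mathbf 0$ and the unit vectors. The others are as follows (compare [1, Corollaries 4.7 and 4.8]).

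**Theorem 4.3.** *The vertices of $P_{\rm p}(\mathscr C_n^k)$ with at least two nonzero coordinates are exactly the vectors $\frac1{k'}\chi^{\overline N}$ such that $\mathscr C_n^{n-k}/N\sim\mathscr C_{n'}^{n'-k'}$, with $1\le k'<n'$ and $\gcd(n',k')=1$.*

*For $2\le n'\le n$ and $m=n-n'$, there is a vertex with exactly $n'$ nonzero coordinates if and only if*

$$\left\lceil\frac{kn'}{n}\right\rceil=\left\lfloor\frac{kn'+m}{n}\right\rfloor$$

*and this common value is coprime to $n'$. The common value is then $k'$.*

**Proof.** The edges of $\mathscr C_n^k$ are the complements of those of $\mathscr C_n^{n-k}$. Hence the maximal traces of $\mathscr C_n^k$ are the complements in $\overline N$ of the edges of $\mathscr C_n^{n-k}/N$. By Corollary 2.4, for $n'\ge2$ there are at most $n'$ of them, with equality exactly when $\mathscr C_n^{n-k}/N\sim\mathscr C_{n'}^{n'-k'}$ for some $1\le k'<n'$. In that case their incidence matrix is $M_{n'}^{k'}$, up to the order of rows and columns.

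At a vertex there are at least $n'$ tight traces. Each is maximal, because $x$ is positive on $\overline N$ and all weights are at most $1$. So their matrix is $M_{n'}^{k'}$ and is nonsingular, which gives $\gcd(n',k')=1$ and $x=\frac1{k'}\chi^{\overline N}$. Conversely, for such a vector all maximal traces are tight, and they span by Lemma 4.1. It is therefore a vertex.

Finally, replacing $(k,k')$ by $(n-k,n'-k')$ turns (1.1) into $kn'/n\le k'\le(kn'+m)/n$. This interval contains an integer exactly when the displayed equality holds, and that integer is the common value. It satisfies $1\le k'\le n'$, and $k'=n'$ is excluded by coprimality. Theorem 2.5 completes the proof. $\square$

**Example 4.4.** Take $n=12$, $k=5$, $n'=8$ and $k'=3$, which satisfy (1.1). The construction in Theorem 2.5 gives $\overline N=\{0,1,3,4,6,7,9,10\}$ and $N=\{2,5,8,11\}$. Here $m=4$ and $n_1=2$, and $N$ splits into the two interlaced cycles $(2,8)$ and $(5,11)$, each of winding number $1$. Thus $\mathscr C_{12}^5/N\sim\mathscr C_8^3$. Consequently $\frac13\chi^{\overline N}$ is a vertex of $P_{\rm c}(\mathscr C_{12}^5)$, and $\frac15\chi^{\overline N}$ is a vertex of $P_{\rm p}(\mathscr C_{12}^7)$.
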